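# Stability of Open Multi-Agent Systems by Turnover Alone: The Exact Residence-Time Threshold on Cut-Balanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open multi-agent system of identical unstable linear agents is a multi-dimensional switched system with no stable subsystem. Only turnover can keep its state bounded, and agents pass their states on before they leave. We determine when turnover suffices. At most $N$ agents are present, each stays for at most time $T$, and newcomers have bounded states. The diffusive coupling has arbitrary gain and switches among weighted digraphs that are cut-balanced with ratio $K$. No connectivity is assumed. We prove that practical stability and practical consensus, each required uniformly over this class, hold if and only if $\alpha T<-\ln r$. Here $\alpha$ is the spectral abscissa of the agent matrix and $r$ is the spectral radius of an explicit $N\times N$ matrix. For balanced digraphs, $-\ln r=j_{0,1}^2/(4N)+O(N^{-2})$, where $j_{0,1}$ is the first positive zero of the Bessel function $J_0$. For fixed $K>1$, $-\ln r\sim(K-1)^2NK^{-N-1}$. The proof computes exactly how much influence the initial agents can retain after any given time.

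**Summary of Main Acronyms**

| Acronym | Meaning |
|---|---|
| $M^3D$ | Multi-Mode Multi-Dimensional |
| MAS | Multi-Agent System |
| GUPS | Globally Uniformly Practically Stable |

## 1 Introduction

Xue, Tang, Ren and Qian [1] model an open MAS as an $M^3D$ system, in which departures delete state components and arrivals insert new ones. Their agents are not asymptotically stable. They obtain practical consensus by dwelling long enough in the connected topologies, under the assumption that the impulses of the *consensus error* are bounded [1, Section 4.2].

Such an impulse contains the difference between the states of a newcomer and an incumbent. If newcomers come from a fixed bounded set, the assumption therefore asks that the incumbents stay bounded too. In the original coordinates, however, every subsystem inherits the instability of the agents. Systems with only unstable subsystems are left for future work in [1].

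This raises a question that we have not found in the literature: *how short must the agents' stays be for turnover alone to keep the network bounded?* Suppose that states grow at rate $\alpha$ and that every agent leaves within time $T$. Without coupling, any $T$ will do. With strong all-to-all coupling and evenly spaced replacements, dilution by newcomers gives roughly $\alpha T<1$. We show that the worst undirected network is worse than this by a factor proportional to the population.

Later stability results for open systems rely on decay between migrations. This decay comes from contractivity [2], from paracontractivity [3], or from Lyapunov functions with a dwell time and bounded error impulses [4]. For unstable agents, the full state has no such decay. Studies of random migration [5, 6] bound the expected disagreement of agents that have no unstable dynamics.

The closest mathematical results concern the transport of mass by pairwise averaging, introduced by Häggström [7]. Gollin et al. [8] proved that at most a fraction $1/(d+1)$ of the mass at a vertex can reach a vertex at distance $d$. For symmetric pairwise averaging in an open network, this bounds the influence of one initial agent after time $nT$ by $1/(n+1)$, which cannot offset exponential growth. Fritz and Rivera [9] proved that a countercurrent order of averaging moves the largest total mass from one group of tanks to another. That is a single exchange, with both groups available throughout. Our problem requires a bound that respects a population limit and stays exact under iteration.

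Our proofs borrow the countercurrent order from [9], the idea of bounding the mass of every subset from [8], and the weighted sorted sums of Hendrickx and Tsitsiklis [10].

Our contributions concern networks with at most $N$ agents, residence times at most $T$, and $K$-cut-balanced coupling of arbitrary strength.

1. We find the exact largest influence of the initial agents at every later time (Theorem 1). For $K=1$, the mean age of the information held by an agent has supremum exactly $NT$.
2. We find the asymptotics of the decay factor $r$ of this influence, with sharp constants (Theorem 2).
3. For newcomers with bounded states, we prove that $\alpha T<-\ln r$ is necessary and sufficient for practical stability, and for practical consensus, uniformly over the class (Theorem 3). We also find the least ultimate bound when the agent matrix has positive semidefinite symmetric part (Theorem 4).

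Section 2 sets up the model. Section 3 solves the underlying scalar problem, Section 4 applies the solution to stability, and Section 5 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm or its induced norm, $\mathbf 1$ is the all-ones vector, and $\mathrm i$ is the imaginary unit. We write $\mathcal C=\{v\in\mathbb R^N:v_1\ge\dots\ge v_N\ge0\}$ and $[N]_K=1+K+\dots+K^{N-1}$. Finally, $c_0=j_{0,1}^2/4\approx1.4458$.

## 2 System formulation and preliminaries

### 2.1 System dynamics

Agent $i$ is present during an interval $[s_i,d_i)\subset[0,\infty)$. It is a *founder* if $s_i=0$ and a *newcomer* otherwise. Let $\mathcal V(t)$ be the set of agents present at time $t$. For $i\in\mathcal V(t)$,

$$\dot\xi_i=S\xi_i-\varrho\sum_{j\in\mathcal V(t)}a_{ij}(t)(\xi_i-\xi_j),\qquad \xi_i(s_i)=\phi_i\in\mathbb R^p, \tag{1}$$

where $\varrho>0$ and $a_{ij}\ge0$. The set $\mathcal V(t)$ and the weights are right-continuous and piecewise constant, with finitely many switchings in bounded intervals. Let $\alpha$ be the largest real part of an eigenvalue of $S$.

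A *scenario* is a choice of the gain, the presence intervals and the weights. Fix $N\ge2$, $K\ge1$ and $T>0$. The class $\Sigma(N,K,T)$ consists of the scenarios that satisfy the following conditions.

- **(A1)** $1\le|\mathcal V(t)|\le N$ for all $t$.
- **(A2)** For all $t$ and all $\mathcal U\subset\mathcal V(t)$, we have $\sum_{i\in\mathcal U,\,j\notin\mathcal U}a_{ij}(t)\le K\sum_{i\in\mathcal U,\,j\notin\mathcal U}a_{ji}(t)$.
- **(A3)** $d_i-s_i\le T$ for all $i$.

**Remark 1.** Condition (A2) is the cut-balance condition of [10]. The case $K=1$ consists of the weight-balanced digraphs and includes all undirected graphs. The graphs may be disconnected at all times.

### 2.2 State transitions at switching instants

The state of an agent is continuous while it is present. At a switching instant $t_k$, the stacked state therefore obeys the affine rule of [1],

$$\xi(t_k^+)=\Xi_k\,\xi(t_k^-)+\Phi_k.$$

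The 0-1 matrix $\Xi_k$ deletes the departing agents and inserts zeros for the arriving ones, whose states are carried by $\Phi_k$. We fix $\bar\Phi>0$ and call the initial states *admissible* if $\|\phi_i\|\le\bar\Phi$ for every newcomer. The states of the founders are arbitrary.

### 2.3 Related concepts

Put $|\xi(t)|=\max_{i\in\mathcal V(t)}\|\xi_i(t)\|$. The next two definitions adapt those of [1]. In both, the bounds must hold for all scenarios in $\Sigma(N,K,T)$ and all admissible initial states.

**Definition 1.** System (1) is *GUPS* if there are $\beta\in\mathcal{KL}$ and $\epsilon\ge0$ such that $|\xi(t)|\le\beta(|\xi(0)|,t)+\epsilon$ for all $t\ge0$. The infimum of such $\epsilon$ is denoted by $\epsilon^*$.

**Definition 2.** System (1) reaches *uniform practical consensus* if there is $\epsilon_c\ge0$ such that $\limsup_{t\to\infty}\max_{i,j\in\mathcal V(t)}\|\xi_i(t)-\xi_j(t)\|\le\epsilon_c$.

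The *scalar system* is (1) with $p=1$ and $S=0$. We denote its state by $x$.

**Definition 3.** The *influence* $W_{ik}(t)$ of agent $k$ on agent $i\in\mathcal V(t)$ is the value $x_i(t)$ when $\phi_k=1$ and all other initial states are zero. The *age* of this influence is $t-s_k$.

The scalar system preserves nonnegativity and has the all-ones solution. Hence $W_{ik}\ge0$ and $\sum_kW_{ik}=1$. Each component of $e^{-tS}\xi_i(t)$ solves the scalar system, so

$$\xi_i(t)=\sum_{k:\,s_k\le t}W_{ik}(t)\,e^{(t-s_k)S}\phi_k. \tag{2}$$

We use the following known inequality, stated here for the decreasing order.

**Lemma 1** ([10, Lemma 2 of the extended version]). *Let nonnegative weights $a_{ij}$ on $\{1,\dots,n\}$ satisfy (A2), and let $y_1\ge\dots\ge y_n$. Then, for every $k\le n$,*

$$\sum_{i=1}^kK^{-i}\sum_{j=1}^na_{ij}(y_j-y_i)\le0.$$

## 3 Memory analysis of open MASs

### 3.1 The hand-over matrix

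Given $v\in\mathbb R^N$, define an array $u(i,j)$ for $i\ge0$, $j\ge1$, $i+j\le N+1$. Set $u(0,j)=v_j$ for $j\le N$, set $u=0$ on the line $i+j=N+1$, and let

$$u(i,j)=\frac{K\,u(i-1,j)+u(i,j+1)}{K+1},\qquad i,j\ge1,\quad i+j\le N. \tag{3}$$

The *hand-over matrix* $B$ is defined by $(Bv)_i=u(i,1)$ for $1\le i\le N$. Let $r=r(N,K)$ be its spectral radius, and put

$$h_n=(B^n\mathbf 1)_1\quad(n\ge0),\qquad q_n=h_{n-1}-h_n\quad(n\ge1).$$

**Lemma 2.**

*(i) If $v\in\mathcal C$, then $u$ is nonnegative and nonincreasing in each argument. In particular, $B\mathcal C\subset\mathcal C$.*

*(ii) For $1\le i,j\le N$,*

$$B_{ij}=\frac{K^i}{(K+1)^{i+j-1}}\left[\binom{i+j-2}{i-1}-\binom{i+j-2}{N-1}\right]. \tag{4}$$

*(iii) We have $r\ge K/(K+1)$ and*

$$\frac1{[N]_K}\le1-r\le\frac N{[N]_K},\qquad r^n\le h_n\le\sqrt N\,r^n. \tag{5}$$

*(iv) The sequence $(q_n)$ is a probability distribution. If $K=1$, its mean is $N$.*

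**Proof of Lemma 2.** (i) Nonnegativity is clear. Suppose that row $i-1$ is nonincreasing, and go through row $i$ with $j$ decreasing from $N-i$. At the start, $u(i,j+1)=0\le u(i-1,j+1)$. Whenever $u(i,j+1)\le u(i-1,j+1)$, we also have $u(i,j+1)\le u(i-1,j)$, so (3) gives

$$u(i,j+1)\le u(i,j)\le u(i-1,j).$$

This continues both inductions.

(ii) Expanding (3) writes $B_{ij}$ as a sum over lattice paths from $(i,1)$ to $(1,j)$ that avoid the zero line, each followed by a step to $(0,j)$. Each path has weight $K^i/(K+1)^{i+j-1}$. The sum of the coordinates performs a $\pm1$ walk of $i+j-2$ steps from $i+1$ to $j+1$. There are $\binom{i+j-2}{i-1}$ such walks. By reflection, $\binom{i+j-2}{N-1}$ of them touch $N+1$.

(iii) Since $B\ge0$, we have $r\ge B_{11}=K/(K+1)$. By (i), $h_n$ is the largest row sum of $B^n$, so $h_n\ge r^n$. By (4), $K^{-i}B_{ij}$ is symmetric in $i$ and $j$. Thus $B$ has norm $r$ for the inner product $\sum_iK^{1-i}x_iy_i$, which gives $h_n\le\sqrt N r^n$.

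Put $\ell_j=\sum_{m=0}^{N-j}K^{-m}$ and $\ell_{N+1}=0$. The array $u(i,j)=\ell_{i+j}$ satisfies (3), so

$$(\ell-B\ell)_i=K^{i-N}. \tag{6}$$

A matrix that preserves a proper cone has an eigenvector in that cone for its spectral radius [11, Chapter 1]. Take $w\in\mathcal C$ with $Bw=rw$ and $w_1=1$. Then $(K^{-i}w_i)_i$ is a left eigenvector. Pairing it with (6) gives

$$(1-r)\sum_iK^{-i}w_i\ell_i=K^{-N}\sum_iw_i. \tag{7}$$

The sum on the left lies between $K^{-1}\ell_1$ and $K^{-1}\ell_1\sum_iw_i$. Since $K^{-1}\ell_1=K^{-N}[N]_K$ and $\sum_iw_i\le N$, the bounds on $1-r$ follow.

(iv) We have $B\mathbf 1\le\mathbf 1$ and $r<1$, so $h_n$ decreases from $1$ to $0$. For $K=1$, (6) gives $\ell=\sum_{n\ge0}B^n\mathbf 1$. Hence $\sum_nnq_n=\sum_{n\ge0}h_n=\ell_1=N$. ∎

The recursion (3) describes the following way of replacing the whole population.

**Procedure 1** (hand-over of duration $\delta$). Start with agents $\mathsf{old}_1,\dots,\mathsf{old}_N$ and $i=1$.

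- *Step 1.* Replace $\mathsf{old}_{N+1-i}$ by a newcomer $\mathsf{new}_i$.
- *Step 2.* For $j=N-i,\dots,1$ in turn, couple only $\mathsf{new}_i$ and $\mathsf{old}_j$, for a time $\delta/\binom N2$. Use the weights $a_{\mathsf{new}_i,\mathsf{old}_j}=K$ and $a_{\mathsf{old}_j,\mathsf{new}_i}=1$.
- *Step 3.* If $i<N$, increase $i$ and return to Step 1. Otherwise rename each $\mathsf{new}_j$ as $\mathsf{old}_j$ and stop.

For $0<\delta<T/3$, the *hand-over scenario* has $N$ founders and starts its $m$-th hand-over at time $m(T-\delta)$, for $m\ge1$. It has no edges between hand-overs. Every agent stays for at most $(T-\delta)+\delta=T$, so the scenario belongs to $\Sigma(N,K,T)$. The agents that arrive in hand-over $m$ form *generation* $m$, and the founders form generation $0$.

In the scalar system, a meeting in Step 2 conserves $Kx_{\mathsf{old}_j}+x_{\mathsf{new}_i}$. It also equalizes the two values in the limit $\varrho\to\infty$. If newcomers start at zero, the common limiting value is $u(i,j)$. A hand-over thus acts as a nonnegative matrix $B_\varrho$, and $B_\varrho\to B$ as $\varrho\to\infty$ with $\delta$ fixed.

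Define $h_n^\varrho$ and $q_n^\varrho$ from $B_\varrho$ as above. Give the value $1$ to generations $0,\dots,m-n$ and the value $0$ to the others. The state after hand-over $m$ is then $B_\varrho^n\mathbf 1$. This proves the first of the following facts, and the second is read off the schedule.

- **(H1)** From the end of hand-over $m$ until the next one starts, the total influence of the founders on $\mathsf{old}_1$ is $h_m^\varrho$. That of generation $m+1-n$ is $q_n^\varrho$, for $1\le n\le m$.
- **(H2)** The time $t_m^*=(m+1)(T-\delta)-\delta$ lies in this interval. At that time, the ages belonging to generation $m+1-n$ are within $(n+2)\delta$ of $nT$.

### 3.2 Comparison over a complete renewal

We now show that no scenario retains more than the limiting hand-over does. Let $x$ be a nonnegative family indexed by at most $N$ agents. For a set $\mathcal U$ of these agents, put

$$M(\mathcal U)=\max\sum_{m=1}^{|\mathcal U|}K^{-m}x_{i_m},$$

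where the maximum is over enumerations $i_1,i_2,\dots$ of $\mathcal U$. It is attained when the values are in nonincreasing order. For $v\in\mathcal C$, write $x\preceq v$ if

$$M(\mathcal U)\le\sum_{m=1}^{|\mathcal U|}K^{-m}v_m\quad\text{for every }\mathcal U.$$

For $K=1$ this is weak majorization. For every $K$, it implies $\max_ix_i\le v_1$.

During a renewal, a set with $a$ old and $b$ new agents will be compared with

$$F(a,b)=\sum_{i=1}^bK^{-i}u(i,1)+\sum_{j=1}^aK^{-b-j}u(b,j),\qquad a,b\ge0,\quad a+b\le N.$$

The values $F(a,0)$ are the weighted partial sums of $v$, and the values $F(0,b)$ are those of $Bv$.

**Lemma 3.** *Let $v\in\mathcal C$ and $a+b\le N-1$. Then*

$$\begin{aligned}F(a+1,b)-F(a,b)&=K^{-(a+b+1)}u(b,a+1),\\ F(a,b+1)-F(a,b)&=K^{-(a+b+1)}u(b+1,a+1).\end{aligned} \tag{8}$$

*Consequently,*

$$F(a,b)\le F(a,b+1)\le F(a+1,b), \tag{9}$$

*and, if $b\ge1$,*

$$F(a,b)-F(a,b-1)=K\,[F(a+1,b)-F(a,b)]. \tag{10}$$

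**Proof of Lemma 3.** The first identity in (8) is immediate, and so is the second for $a=0$. Suppose that the second holds for $(a,b)$, with $a+b\le N-2$. The first identity and (3) give

$$\begin{aligned}F(a+1,b+1)-F(a+1,b)&=K^{-(a+b+2)}\big[(K+1)u(b+1,a+1)-Ku(b,a+1)\big]\\&=K^{-(a+b+2)}u(b+1,a+2).\end{aligned}$$

This proves (8) by induction on $a$. Now (9) follows from Lemma 2(i). Both sides of (10) equal $K^{-(a+b)}u(b,a+1)$. ∎

**Proposition 1.** *Assume (A1) and (A2). Let $x$ be a nonnegative solution of the scalar system on $[s,s']$ in which all agents arriving in $(s,s']$ start at zero. Suppose that $\mathcal V(s)\cap\mathcal V(s')=\emptyset$. If $v\in\mathcal C$ and $x(s)\preceq v$, then $x(s')\preceq Bv$.*

**Proof of Proposition 1.** Call the agents in $\mathcal V(s)$ old and the others new. Let $a_{\mathcal U}$ and $b_{\mathcal U}$ count the old and new agents in $\mathcal U$, and set

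$$g(t)=\max_{\mathcal U\subset\mathcal V(t)}\big[M(\mathcal U)-F(a_{\mathcal U},b_{\mathcal U})\big].$$

The empty set is allowed, so $g(s)=0$. We show that $g$ is nonincreasing.

*Step 1: every maximizing set consists of the largest values.* Let $\mathcal U$ be a maximizer with counts $(a,b)$. Take $i\in\mathcal U$ and $j\in\mathcal V(t)\setminus\mathcal U$. We claim that $x_j\le x_i$.

Suppose first that $i$ is old or $j$ is new. Exchanging $i$ for $j$ gives the counts $(a,b)$ or $(a-1,b+1)$, so $F$ does not increase, by (9). If $x_j>x_i$, the exchange strictly increases $M$, which contradicts maximality.

Suppose next that $i$ is new and $j$ is old. Then $b\ge1$, and $a+b\le N-1$ by (A1). Compare $\mathcal U$ with $\mathcal U\cup\{j\}$ and with $\mathcal U\setminus\{i\}$. Maximality and (10) give

$$K\big[M(\mathcal U\cup\{j\})-M(\mathcal U)\big]\le M(\mathcal U)-M(\mathcal U\setminus\{i\}). \tag{11}$$

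Let $\nu(y)=|\{l\in\mathcal U:x_l>y\}|$. Then $M(\mathcal U)=\int_0^\infty\sum_{m=1}^{\nu(y)}K^{-m}\,dy$, and similarly for the other two sets. Hence (11) reads

$$\int_0^{x_j}K^{-\nu(y)}dy\le\int_0^{x_i}K^{-\nu(y)}dy,$$

which proves the claim.

*Step 2: $g$ does not increase between switchings.* On such an interval, $g$ is the maximum of finitely many smooth functions $\sum_mK^{-m}x_{i_m}(t)-F(a,b)$, one for each list of distinct agents. Its right derivative is the largest derivative among the lists attaining the maximum.

If $K>1$, such a list has its values in nonincreasing order. If $K=1$, we may put it in that order without changing the function. By Step 1, the list is then an initial segment of a nonincreasing enumeration of $\mathcal V(t)$. Its derivative is nonpositive by Lemma 1.

*Step 3: $g$ does not increase at a switching instant $t_k$.* Take $\mathcal U\subset\mathcal V(t_k)$ and remove the agents that have just arrived. Their values are zero, so $M$ is unchanged. By (9), $F$ does not increase. The remaining agents were present just before $t_k$ and have continuous states. Hence $g(t_k)\le g(t_k^-)$.

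It follows that $g(s')\le0$. All agents present at $s'$ are new, so $M(\mathcal U)\le F(0,|\mathcal U|)$ for every $\mathcal U$. This says that $x(s')\preceq Bv$. ∎

### 3.3 Exact worst-case memory

**Theorem 1.**

*(i) For every scenario in $\Sigma(N,K,T)$, all $0\le s\le t$ and all $i\in\mathcal V(t)$,*

$$\sum_{k:\,s_k\le s}W_{ik}(t)\le h_{\lfloor(t-s)/T\rfloor}. \tag{12}$$

*For $s=0$ and each $t$, the right side is the supremum of the left side over scenarios and agents.*

*(ii) For every continuous nondecreasing $f:[0,\infty)\to[0,\infty)$,*

$$\sup\sum_{k:\,s_k\le t}W_{ik}(t)f(t-s_k)=\sum_{n\ge1}q_nf(nT), \tag{13}$$

*where the supremum is over scenarios in $\Sigma(N,K,T)$, times and agents. For $K=1$ and $f(y)=y$, it equals $NT$.*

**Proof of Theorem 1.** (i) Let $n=\lfloor(t-s)/T\rfloor$. The case $n=0$ is trivial. The left side of (12) is a solution $x_i(t)$ of the scalar system with $x(s)\preceq\mathbf 1$, in which later arrivals start at zero. Divide $[s,t]$ into $n$ intervals of length at least $T$. By (A3), no agent is present at both ends of any of them. Proposition 1 and Lemma 2(i) give $x(t)\preceq B^n\mathbf 1$, which proves (12).

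For $s=0$, choose $\delta$ so small that $t<(n+1)(T-\delta)$. In the hand-over scenario, exactly $n$ hand-overs are then complete at time $t$, and the next has not begun. By (H1), the founders have influence $h_n^\varrho$, which tends to $h_n$.

(ii) Let $y\in[nT,(n+1)T)$. By (12), the total influence of age greater than $y$ is at most $h_n=\sum_{l:\,lT>y}q_l$. The distribution of ages is therefore stochastically dominated by the distribution with mass $q_l$ at $lT$. This gives "$\le$" in (13).

For the reverse inequality, apply (H1) and (H2) at time $t_m^*$. Then let $\varrho\to\infty$, $\delta\to0$ and $m\to\infty$, in this order. The last assertion follows from Lemma 2(iv). ∎

By (5), the worst-case influence decays by the factor $r$ per period $T$. The next theorem gives the size of this factor.

**Theorem 2.** *As $N\to\infty$,*

$$-\ln r(N,1)=\frac{c_0}{N}+O(N^{-2}),$$

*and, for each fixed $K>1$,*

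$$-\ln r(N,K)\sim(K-1)^2\,N\,K^{-N-1}.$$

**Proof of Theorem 2.** *The case $K=1$.* For $c\in[0,2]$, put $\gamma=c/N$ and

$$H(i,j)=\frac1{2\pi\mathrm i}\oint_{|z|=N}e^{\gamma z}\Big(\frac z{z+1}\Big)^i\Big(\frac{z-1}z\Big)^{j-1}\frac{dz}z.$$

This array satisfies (3), because $\frac{z+1}z+\frac{z-1}z=2$. Let $v_j=H(0,j)$, so that $v_1=1$. The substitution $z\mapsto z-1$ and a deformation of the contour give $H(i,1)=e^{-\gamma}v_i$ for $i\ge1$.

The number $v_j$ is the Laguerre polynomial $L_{j-1}(\gamma)$, and the next estimate is a version of its classical Bessel limit. Set $z=N\zeta$ and $y=(i+j-1)/N\in[0,1]$. The product of the two powers in the integrand is $\exp(-y/\zeta+O(1/N))$. The constant Laurent coefficient of $e^{c\zeta-y/\zeta}$ is $\sum_m(-cy)^m/m!^2=J_0(2\sqrt{cy})$. Hence

$$\big|H(i,j)-J_0(2\sqrt{cy})\big|\le C_1/N, \tag{14}$$

with an absolute constant $C_1$.

A solution of (3) is a nonnegative linear combination of its values on row $0$ and on the line $i+j=N+1$. The constant solution shows that, at $(i,1)$, the coefficients belonging to that line sum to $(\mathbf 1-B\mathbf 1)_i$. Since $y=1$ on the line,

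$$e^{-\gamma}v=Bv+\eta,\qquad\eta_i=\theta_i\,(\mathbf 1-B\mathbf 1)_i,\qquad|\theta_i-J_0(2\sqrt c)|\le C_1/N. \tag{15}$$

The function $c\mapsto J_0(2\sqrt c)$ decreases on $[0,2]$ and has a simple zero at $c_0$. Fix a sufficiently large constant $C_2$, and let $N$ be large.

For $c=c_0-C_2/N$, (14) and (15) give $v>0$ and $\eta\ge0$. Thus $Bv\le e^{-\gamma}v$, and $r\le e^{-\gamma}$.

For $c=c_0+C_2/N$, they give $\eta\le0$. The positive part $v^+$ is nonzero, and $Bv^+\ge Bv\ge e^{-\gamma}v$. Since also $Bv^+\ge0$, we get $Bv^+\ge e^{-\gamma}v^+$, and $r\ge e^{-\gamma}$.

Together these bounds give $|N\ln r+c_0|\le C_2/N$.

*The case $K>1$.* Take the eigenvector $w$ used in (7), and form $F$ with $v=w$. Then $F(0,k)=rF(k,0)$ and $F(k,0)\le1/(K-1)$. For $2\le k\le N$, (8) and (9) give

$$K^{-k}r\,(w_{k-1}-w_k)=F(1,k-1)-F(0,k)\le F(k,0)-F(0,k)\le\frac{1-r}{K-1}.$$

By Lemma 2(iii), $r\ge1/2$ and $1-r\le NK^{1-N}$. Summing the differences yields $0\le1-w_k\le C_KNK^{k-N}$, where $C_K$ depends only on $K$.

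Thus $w_k\to1$ uniformly for $k\le N-2\log_KN$, and so $\sum_iw_i\sim N$. Dominated convergence gives $\sum_iK^{-i}w_i\ell_i\to K/(K-1)^2$. Substituting these into (7) and using $-\ln r\sim1-r$ completes the proof. ∎

**Remark 2.** Uniformly random departures hide this long memory. Let $K=1$, keep the population equal to $N$, and draw each replaced agent uniformly and independently of the past. The flow conserves the founders' influence summed over the present agents, and each replacement multiplies its expectation by $1-1/N$. It therefore falls by a factor of about $e$ every $N$ replacements. Under Procedure 1 with large gain, the same decay takes about $N^2/c_0$ replacements.

## 4 Application to practical stability and consensus

### 4.1 The residence-time threshold

**Theorem 3.** *For system (1) on the class $\Sigma(N,K,T)$, with admissible initial states, the following are equivalent.*

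*(a) The system is GUPS.*

*(b) The system reaches uniform practical consensus.*

*(c) $\alpha T<-\ln r(N,K)$.*

*If $\alpha T>-\ln r$, there is a periodic scenario in the class in which all newcomers start at zero and the disagreement is unbounded. Its digraphs can be chosen strongly connected at all times.*

**Proof of Theorem 3.** (a) implies (b), with $\epsilon_c=2\epsilon$.

(c) implies (a). Choose $\alpha'>\max(\alpha,0)$ with $e^{\alpha'T}r<1$, and $C$ with $\|e^{yS}\|\le Ce^{\alpha'y}$ for $y\ge0$. In (2), apply (12) to the founders and (13) to the newcomers. This gives

$$|\xi(t)|\le Ce^{\alpha't}h_{\lfloor t/T\rfloor}\,|\xi(0)|+C\bar\Phi\sum_{n\ge1}q_ne^{\alpha'nT}. \tag{16}$$

By (5), the first term decays exponentially. The series converges because $q_n\le h_{n-1}$.

(b) implies (c). Suppose that (b) holds and $e^{\alpha T}r\ge1$, so that $\alpha>0$. Take a unit vector $z\in\mathbb C^p$ with $Sz=(\alpha+\mathrm i\omega)z$, and set $\phi_k=\bar\Phi e^{\mathrm i\omega s_k}z$ for all $k$. By (2),

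$$\xi_i(t)=\bar\Phi\,e^{\mathrm i\omega t}z\sum_kW_{ik}(t)e^{\alpha(t-s_k)}.$$

The real and imaginary parts are solutions with admissible initial states.

Consider the hand-over scenario at the end of hand-over $m$. For the agent that has just arrived, the last sum equals $1$. The ages belonging to generation $m+1-n$ are at least $(n-1)(T-\delta)$. Compare that agent with $\mathsf{old}_1$, use (H1), and let $m\to\infty$. For every $L$, property (b) gives

$$\sum_{n=1}^Lq_n^\varrho\,e^{\alpha(n-1)(T-\delta)}\le1+2\epsilon_c/\bar\Phi.$$

Letting $\varrho\to\infty$ and then $\delta\to0$ shows that $\sum_nq_ne^{\alpha(n-1)T}$ converges. But its tail over $n>L$ is at least $h_Le^{\alpha LT}\ge(re^{\alpha T})^L\ge1$ for every $L$. This is a contradiction.

Finally, suppose that $e^{\alpha T}r>1$. Choose $\delta$ and then $\varrho$ so that the spectral radius $r_\varrho$ of $B_\varrho$ satisfies $e^{\alpha(T-\delta)}r_\varrho>1$. Start the founders at $z$ and the newcomers at zero. At the end of hand-over $m$, one agent is at zero and another has norm at least $(e^{\alpha(T-\delta)}r_\varrho)^m$. The real or the imaginary part therefore has unbounded disagreement.

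Adding a small common weight to all arcs preserves (A2). The scalar period map remains nonnegative and depends continuously on that weight. The same argument then applies with strongly connected digraphs. ∎

**Remark 3.** Under (c), the differences between newcomers and incumbents stay bounded along every solution, which is the kind of bound assumed in [1]. Above the threshold they can be unbounded. Condition (c) limits time from above, whereas the dwell-time conditions of [1] for connected topologies limit it from below.

**Remark 4.** Neither (A1) nor (A2) can be dropped. By Lemma 2(iii) and Theorem 2, $r\to1$ as $K\to\infty$ or $N\to\infty$. In particular, when $\alpha>0$, no residence time works for all weighted digraphs.

Necessity in Theorem 3 uses the freedom to choose a large gain. For $K=1$, the hand-over scenario needs only undirected graphs with 0-1 weights. If both the gain and the weights are bounded in advance, we claim only that (c) is sufficient.

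### 4.2 The least ultimate bound

**Theorem 4.** *Consider system (1) on $\Sigma(N,K,T)$, and suppose that $\alpha T<-\ln r$. Then*

$$\epsilon^*\ge\bar\Phi\max_{\|\psi\|=1}\sum_{n\ge1}q_n\big\|e^{nTS^{\top}}\psi\big\|, \tag{17}$$

*with equality if $S+S^{\top}$ is positive semidefinite. For $K=1$, the following also hold.*

*(i) If $p=1$ and $S=c/(NT)$ with fixed $c\in[0,c_0)$, then $\epsilon^*/\bar\Phi=1/J_0(2\sqrt c)+O(1/N)$ as $N\to\infty$.*

*(ii) For double integrators, $S=\begin{pmatrix}0&1\\0&0\end{pmatrix}$, we have $NT\le\epsilon^*/\bar\Phi\le NT+1$.*

**Proof of Theorem 4.** Fix a unit vector $\psi$ and an integer $m$. In the hand-over scenario, start the founders at zero. For $1\le n\le m$, give generation $m+1-n$ the state of norm $\bar\Phi$ in the direction of $e^{nTS^{\top}}\psi$. Definition 1 gives $\epsilon^*\ge\psi^{\top}\xi_{\mathsf{old}_1}(t_m^*)$. Use (2), (H1) and (H2), and let $\varrho\to\infty$, $\delta\to0$ and $m\to\infty$ in turn. This proves (17).

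If $S+S^{\top}$ is positive semidefinite, then $f(y)=\|e^{yS^{\top}}\psi\|$ is nondecreasing. By (2) and (13), the newcomers contribute at most $\bar\Phi\sum_nq_nf(nT)$ to $\psi^{\top}\xi_i(t)$. The founders contribute at most the first term of (16). Maximizing over $\psi$ gives equality in (17).

(i) Here $\epsilon^*/\bar\Phi=\sum_nq_ne^{n\gamma}$ with $\gamma=c/N$. By Theorem 2, $e^\gamma r<1$ for large $N$. Solving (15) gives $v=\sum_{n\ge1}e^{n\gamma}B^{n-1}\eta$. Since $B\ge0$, the first component reads

$$1=\big(J_0(2\sqrt c)+O(1/N)\big)\sum_{n\ge1}q_ne^{n\gamma}.$$

(ii) For the lower bound, take $\psi=(1,0)^{\top}$ in (17), so that $\|e^{yS^{\top}}\psi\|\ge y$. For the upper bound, use $\|e^{yS}\|\le1+y$ in (2) and (13). In both cases, $\sum_nnq_n=N$. ∎

### 4.3 Example

Take the agent matrix from the example in [1],

$$S=\begin{pmatrix}0.1&0.05\\0&0.15\end{pmatrix},\qquad\alpha=0.15,$$

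and let $K=1$. For $N\le5$, the matrix (4) has rank at most two, and its spectral radius has a closed form.

| $N$ | $r$ | $-N\ln r$ | Threshold for $T$ |
|---|---|---|---|
| 2 | $1/2$ | 1.386 | 4.621 |
| 3 | $5/8$ | 1.410 | 3.133 |
| 4 | $(13+\sqrt{89})/32$ | 1.421 | 2.368 |
| 5 | $(121+\sqrt{5105})/256$ | 1.427 | 1.902 |

The third column is already close to its limit $c_0\approx1.446$.

A threshold of order $1/N$ also occurs without the rapid switching of Procedure 1. Let $N=2m$, label the agents by seniority, and replace the oldest one every $T/N$ time units. Use one fixed graph on the labels, and consider the scalar system with newcomers at zero as $\varrho\to\infty$.

For the complete graph, each replacement multiplies the common value by $1-1/N$.

For the matching that joins label $k$ to label $N+1-k$, let $y_k$ be the common value of the $k$-th pair. One replacement followed by averaging gives

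$$y_k\mapsto\tfrac12(y_{k-1}+y_{k+1}),\qquad y_0=0,\quad y_{m+1}=y_m.$$

This map has the positive eigenvector $y_k=\sin\frac{k\pi}{N+1}$, with eigenvalue $\cos\frac\pi{N+1}$. For all sufficiently large gains, system (1) therefore has unbounded solutions once

$$\alpha T>-N\ln\cos\frac\pi{N+1}\sim\frac{\pi^2}{2N}.$$

With $N=100$, the large-gain threshold for $T$ is about $6.70$ for the complete graph and about $0.323$ for the matching. The two networks have the same arrivals and departures.

## 5 Conclusion

For open MASs with at most $N$ agents, bounded newcomer states and $K$-cut-balanced coupling of arbitrary strength, turnover alone guarantees practical stability and practical consensus exactly when $\alpha T<-\ln r(N,K)$. The threshold is of order $1/N$ for balanced digraphs and exponentially small in $N$ for each fixed $K>1$. One hand-over procedure approaches the worst case at every time horizon.

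Two refinements remain open. One is the exact threshold for a prescribed gain and bounded weights. The other is the sharp constant for evenly spaced replacements of the oldest agent when $K=1$, which Theorems 2 and 3 and Section 4.3 place between $j_{0,1}^2/4$ and $\pi^2/2$.
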